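\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diam}{diam}

\title{\textbf{Optimal Isolation of the Perron Mode\\ in Clusters of Resonant Bubbles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A cluster of small resonant bubbles can serve as one acoustic actuator because its Perron mode is separated from its other modes. For $M\ge2$ identical bubbles in the point-interaction model, the leading-order separation is proportional to the gap $\Delta\mu$ between the two largest eigenvalues of the matrix with zero diagonal and entries $|z_i-z_j|^{-1}$. We determine how large and how small this gap can be.

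\smallskip\noindent
If the mutual distances are at least one, the supremum of $\Delta\mu$ is $c_*M^{2/3}+O(M^{1/3})$, where $c_*=(972\sqrt2/\pi^5)^{1/3}\approx1.650$. Asymptotically optimal clusters fill a ball at the close-packing density. If instead the diameter is one, the infimum of $\Delta\mu$ is $\min\{M,4\}$.

\smallskip\noindent
The upper bound rests on an isoperimetric inequality for the Newtonian potential operator in $\R^3$. Among sets of given volume, and more generally among densities $0\le\rho\le1$ of given mass, the ball is the only maximizer of the gap between the two largest eigenvalues.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Isolation of a Collective Mode in a Bubble Cluster}

The purpose of this paper is to find the best and the worst spectral isolation that the geometry of a bubble cluster can give to its principal mode. The question comes from the control scheme of Mukherjee and Sini \cite{MS1}. There, bubbles of size $\eps$ are grouped into clusters of size $\eps^p$, and each cluster is driven from outside through one collective mode. This mode is the Perron vector of the intra-cluster interaction matrix. Propositions~2.1 and~5.1 of \cite{MS1} separate the corresponding poles from all other poles by $c\,\eps^{1-p}$. This distance limits the frequency window in which a cluster reduces to a single resonant channel. The same separation underlies the optimal control model of \cite{MS2}.

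The constant $c$ is obtained in \cite{MS1} by compactness, with the number $M$ of bubbles in a cluster fixed. For identical bubbles it is governed by the gap $\Delta\mu=\mu_1-\mu_2$ of the inverse-distance matrix. Section~2.5 of \cite{MS1} discusses two geometries. An equidistant cluster has $\Delta\mu=M$, but exists in $\R^3$ only for $M\le4$. For a uniform chain, the gap is shown to be positive and $\mu_1$ is of order $\log M$. These examples leave open how much can be gained by using more bubbles, how they should be arranged, and whether the gap can close in a cluster of given diameter.

We answer these three questions. At unit minimal spacing the largest gap is $c_*M^{2/3}+O(M^{1/3})$, with an explicit $c_*$. A cluster that attains the leading term must be asymptotically a densely packed ball. At unit diameter the gap is at least $\min\{M,4\}$, however close some bubbles are to each other, and this bound is sharp for each $M\ge2$. These results concern the constant in the spectral separation. They do not change the powers of $\eps$ in the tracking theorem of \cite{MS1}.

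\subsection{Resonant Clusters and Isoperimetric Inequalities}

The subwavelength resonances of a given finite family of bubbles are described by its capacitance matrix; see \cite{ADH}, and \cite{LZ} for particular closely spaced arrangements. The frequencies of a homogeneous spherical cloud are classical \cite{dAB}. Here we optimize over all arrangements. For large $M$ this leads to the eigenvalues $\nu_1>\nu_2\ge\cdots$ of the Newtonian potential operator on a set of given volume.

The closest results we know are those of Rozenblum, Ruzhansky and Suragan \cite{RRS}; see also the survey \cite{RS}. They show that the ball maximizes $\nu_1$ and certain Schatten norms of Riesz potentials, and they prove a Hong--Krahn--Szeg\H o upper bound for $\nu_2$. A bound for $\nu_1-\nu_2$ requires a lower bound for $\nu_2$ in terms of $\nu_1$. To our knowledge the maximizer of this gap has not been identified before.

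For the Dirichlet Laplacian, the ball maximizes $\lambda_1^{-1}-\lambda_2^{-1}$. This follows from the Faber--Krahn inequality and the theorem of Ashbaugh and Benguria \cite{AB} that the ball maximizes $\lambda_2/\lambda_1$. The same route is not available in our class of densities. The ratio $\nu_1/\nu_2$ equals $4$ for the ball, but equals $5$ for the density $(1+|x|^2)^{-2}$. We have to prove that every gain in the ratio is outweighed by the loss in $\nu_1$.

We use several known ideas. The angular trial functions and their centering follow Weinberger \cite{We} and Ashbaugh and Benguria \cite{AB}. The comparison of rearranged ground states is due to Talenti \cite{Ta} and Chiti \cite{Ch}. The auxiliary bound $\nu_1\le5\nu_2$ is Hersch's argument \cite{He} in the form used by Frank and Lieb \cite{FL}, and we claim no novelty for it. The passage from points to sets uses Hales's solution of the Kepler problem \cite{Ha}. The new elements are trial functions that are quadratic in the ground state, and an estimate that bounds all the resulting errors by the Faber--Krahn deficit with a small enough constant.

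\subsection{Proof Framework: From Bubble Centers to a Radial Problem}

The upper bound is obtained on three levels.

\medskip\noindent
\textit{\textbf{Level 1: Bubble centers and cells.}} Given centers at mutual distances at least one, we attach to each a cell of volume $1/\sqrt2$ within distance one, so that the cells are disjoint. Up to a fixed factor, the two largest eigenvalues of the interaction matrix agree with those of the Newtonian potential on the union of the cells, with error $O(M^{1/3})$.

\medskip\noindent
\textit{\textbf{Level 2: Trial functions.}} Let $u$ be the ground state. The usual trial functions are $uG(|x|)x_k/|x|$, where $G$ is the quotient of the first two radial profiles of the ball. In the whole space $G$ is not monotone, which obstructs rearrangement. We use $u^2g(|x|)x_k/|x|$ instead. For the ball these are again exact eigenfunctions, and $g$ is monotone.

\medskip\noindent
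\textit{\textbf{Level 3: Radial defects.}} After rearrangement, the configuration differs from a ball through two nonnegative functions of the radius. One measures misplaced mass, and the other measures the loss in Talenti's inequality. An exact identity expresses the excess mass, relative to the ball with the same $\nu_1$, as an integral of these defects. We bound the excess of $\nu_1/\nu_2$ by a multiple of the same integral.

\section{Mathematical Formulation and Main Results}

\subsection{Geometric and Functional Setting}

We write $B_t$ for the ball of radius $t$ centered at the origin. The letter $C$ and the constants in $O(\cdot)$ are absolute, except in limits $\eps\to0$, where the clusters are fixed.

\begin{definition}[Perron gap]
A cluster is a set $Z=\{z_1,\dots,z_M\}\subset\R^3$ of $M\ge2$ points. It is \emph{separated} if $|z_i-z_j|\ge1$ for $i\ne j$. Its interaction matrix is
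\[
 \cM(Z)_{ii}=0,\qquad \cM(Z)_{ij}=|z_i-z_j|^{-1}\quad(i\ne j).
\]
We denote the eigenvalues by $\mu_1(Z)>\mu_2(Z)\ge\cdots$ and set $\Delta\mu(Z)=\mu_1(Z)-\mu_2(Z)$.
\end{definition}

\begin{definition}[Newtonian eigenvalues]
A density is a measurable function $\rho:\R^3\to[0,1]$ with $0<\int\rho<\infty$. Its volume radius $R$ is defined by $\int\rho=\frac43\pi R^3$. We denote by $\nu_1(\rho)>\nu_2(\rho)\ge\cdots$ the positive eigenvalues of the operator $\mathcal N_\rho$ on $L^2(\R^3)$ with kernel
\[
 \frac{\sqrt{\rho(x)\rho(y)}}{4\pi|x-y|}.
\]
For $\rho=\one_E$ this is the Newtonian potential operator of the set $E$.
\end{definition}

\subsection{The Two Resonance Models}\label{sec:models}

The first model is the delayed point-interaction system of \cite{MS1}, for equal weights within each cluster and one carrier frequency $\widehat\omega>0$.

\begin{assumption}[Tuned clusters]\label{ass}
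Fix $0<p<1$, distinct points $y_1,\dots,y_N$, and clusters $Z_1,\dots,Z_N$ of $M$ points each. Put $h=\eps^{1-p}$. The bubble centers $x_i$ form the sets $y_\alpha+\eps^pZ_\alpha$. The bubbles of cluster $\alpha$ have a common Minnaert frequency $\omega_\alpha(\eps)$ and a common weight $\mathcal C_\alpha(\eps)$. As $\eps\to0$,
\[
 \mathcal C_\alpha(\eps)\to\mathcal C>0,\qquad
 \omega_\alpha(\eps)^{-2}+\frac{h\,\mathcal C}{4\pi}\mu_1(Z_\alpha)=\widehat\omega^{-2}+o(h).
\]
\end{assumption}

Let $\alpha(i)$ be the cluster containing $x_i$, and let $c_0$ be the sound speed. The poles of the bubble transfer matrix in \cite{MS1} are the zeros of $\det P(s,\eps)$, where
\begin{equation}\label{eq:pencil}
 P_{ii}=1+\frac{s^2}{\omega_{\alpha(i)}^2},\qquad
 P_{ij}=s^2\,\frac{\eps\,\mathcal C_{\alpha(j)}e^{-s|x_i-x_j|/c_0}}{4\pi|x_i-x_j|}\quad(i\ne j).
\end{equation}

The second model keeps the size of the bubbles. Let $Z$ be separated and $0<a<1/2$. The capacitance matrix $\mathsf C$ of the balls $B(z_i,a)$ is the symmetric matrix defined by
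\begin{equation}\label{eq:cap}
 b^\top\mathsf Cb=\min\Bigl\{\int_{\R^3}|\nabla\phi|^2:\ \phi\in\dot H^1,\ \phi=b_i\text{ on }B(z_i,a)\Bigr\}.
\end{equation}
Here $\dot H^1$ is the completion of $C_c^\infty(\R^3)$ for the norm $\|\nabla\phi\|_2$. If $\omega_0$ is the Minnaert frequency of one bubble, we let $\Omega_1^2\le\Omega_2^2\le\cdots$ be the eigenvalues of $\omega_0^2\mathsf C/(4\pi a)$. The $\Omega_j$ are the leading-order resonant frequencies of the transmission problem in the high-contrast limit \cite{ADH}.

\subsection{Extremal Problems and Main Results}

Set
\[
 R_M=\Bigl(\frac{3M}{4\sqrt2\,\pi}\Bigr)^{1/3},\qquad
 c_*=\Bigl(\frac{972\sqrt2}{\pi^5}\Bigr)^{1/3},\qquad\text{so that}\qquad
 c_*M^{2/3}=\frac{12\sqrt2}{\pi}R_M^2 .
\]
The ball $B_{R_M}$ has volume $M/\sqrt2$, which is the volume occupied by $M$ separated points at the close-packing density.

\begin{theorem}[Extremal Perron gaps]\label{thm:main}
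\leavevmode
\begin{enumerate}[(i)]
\item For $M\ge2$, the supremum over separated clusters of $M$ points satisfies
\[
 \bigl|\sup_Z\Delta\mu(Z)-c_*M^{2/3}\bigr|\le CM^{1/3}.
\]
\item Suppose that $M\to\infty$ and $M^{-2/3}\Delta\mu(Z)\to c_*$ along a sequence of separated clusters. Then all but $o(M)$ points of $Z$ lie in a ball of radius $R_M$.
\item For $M\ge2$, the infimum over all clusters of $M$ points satisfies
\[
 \inf_Z\ \Delta\mu(Z)\,\diam Z=\min\{M,4\}.
\]
\end{enumerate}
\end{theorem}

The first two assertions follow from the next result.

\begin{theorem}[The ball maximizes the Newtonian gap]\label{thm:ball}
For every density $\rho$ of volume radius $R$,
\begin{equation}\label{eq:ball}
 \nu_1(\rho)-\nu_2(\rho)\le\frac{3R^2}{\pi^2}-\frac3{400}\Bigl(\frac{4R^2}{\pi^2}-\nu_1(\rho)\Bigr)\le\frac{3R^2}{\pi^2}.
\end{equation}
The gap equals $3R^2/\pi^2$ if and only if $\rho$ is almost everywhere the indicator of a ball. If densities $\rho_n$ have volume radius $R$ and their gaps tend to $3R^2/\pi^2$, then suitable translates of $\rho_n$ converge to $\one_{B_R}$ in $L^1$.
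\end{theorem}

The constant $3/400$ is not optimized. For the two resonance models we obtain the following consequences.

\begin{corollary}[Optimal separation of the principal poles]\label{cor:poles}
Under Assumption~\ref{ass}, exactly $N$ zeros of $\det P$, counted with multiplicity, satisfy $s=i\widehat\omega+o(h)$. Their distance from the other zeros is
\[
 \Bigl(\frac{\widehat\omega^3\mathcal C}{8\pi}\,\Gamma+o(1)\Bigr)\eps^{1-p},\qquad \Gamma=\min_\alpha\Delta\mu(Z_\alpha).
\]
If the intra-cluster distances lie in $[c_1\eps^p,c_2\eps^p]$, then
\[
 \frac{\min\{M,4\}}{c_2}\le\Gamma\le\frac{c_*M^{2/3}+CM^{1/3}}{c_1}.
\]
The lower bound is optimal when only $c_2$ is prescribed. The constant $c_*$ is optimal when only $c_1$ is prescribed.
\end{corollary}

In Corollary~\ref{cor:poles} the limit $\eps\to0$ is taken at fixed $M$. The next statement is uniform in the number and the size of the bubbles.

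\begin{corollary}[Spherical bubbles of finite size]\label{cor:cap}
Uniformly for $M\ge2$ and $0<a<1/2$, the supremum over separated clusters of $M$ points satisfies
\[
 \sup_Z\Bigl(\frac{\omega_0^2}{\Omega_1^2}-\frac{\omega_0^2}{\Omega_2^2}\Bigr)
 =aM^{2/3}\bigl(c_*+O(M^{-1/3}+a^3)\bigr).
\]
\end{corollary}

\subsection*{Organisation of the paper}

Section~\ref{sec:prelim} collects the facts needed about Newtonian eigenvalues and the ball. Theorem~\ref{thm:ball} is proved in Section~\ref{sec:iso}. Section~\ref{sec:cells} replaces a separated cluster by a set, and Section~\ref{sec:lower} gives the matrix inequality behind the lower bound. Section~\ref{sec:final} contains the proofs of Theorem~\ref{thm:main} and its corollaries.

\section{Newtonian Eigenvalues and the Ball}\label{sec:prelim}

\subsection{Variational Formulation and Two Known Bounds}

Since $\rho\in L^{3/2}$, the map $K:\dot H^1\to L^2$, $K\phi=\sqrt\rho\,\phi$, is compact, and $KK^*=\mathcal N_\rho$. Hence the $\nu_j(\rho)$ are the max--min values of $\int\rho\phi^2/\int|\nabla\phi|^2$ on $\dot H^1$. They are monotone in $\rho$, continuous for the $L^{3/2}$ norm, and multiplied by $t^2$ under a dilation by $t$. The ground state $u\in\dot H^1$ is positive and solves
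\[
 -\Delta u=\nu_1^{-1}\rho u\quad\text{in }\R^3 .
\]
As $u,\Delta u\in L^6$, we have $u\in W^{2,6}(\R^3)$. In particular $u$ is $C^1$ and tends to zero at infinity. Moreover,
\begin{equation}\label{eq:trial}
 \nu_2^{-1}\int\rho\phi^2\le\int|\nabla\phi|^2
 \qquad\text{if }\phi\in\dot H^1\text{ and }\int\rho u\phi=0 .
\end{equation}

For the unit ball, separation of variables shows that the numbers $\nu_j^{-1/2}$ are the positive zeros of the Bessel functions $J_{l-1/2}$, $l\ge0$; see \cite{RS}. The two smallest are $\pi/2$ and $\pi$. Thus
\begin{equation}\label{eq:ballvalues}
 \nu_1(\one_{B_R})=\frac{4R^2}{\pi^2},\qquad \nu_2(\one_{B_R})=\frac{R^2}{\pi^2}.
\end{equation}
The next lemma is the Faber--Krahn inequality of \cite{RRS}, written for densities.

\begin{lemma}\label{lem:FK}
If $\rho$ has volume radius $R$, then $\nu_1(\rho)\le4R^2/\pi^2$, with equality only for the indicator of a ball.
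\end{lemma}

\begin{proof}
Normalize $\|\nabla u\|_2=1$. Choose $t>0$ and a set $E$ with $\{u>t\}\subset E\subset\{u\ge t\}$ and $|E|=|B_R|$. The bathtub principle and Riesz's rearrangement inequality \cite[Theorems 1.14 and 3.7]{LL} give
\[
 \nu_1(\rho)=\int\rho u^2\le\int_Eu^2\le\nu_1(\one_E)\le\nu_1(\one_{B_R}).
\]
Suppose that equality holds. The kernel is strictly decreasing, so the first eigenfunction of $\mathcal N_{\one_E}$ is a translate of its symmetric decreasing rearrangement \cite[Theorem 3.9]{LL}. This eigenfunction is positive exactly on $E$, so $E$ is a ball. Then $u$ is the ground state of this ball and is strictly radially decreasing. Equality in the first inequality forces $\rho=\one_E$.
\end{proof}

\begin{lemma}\label{lem:five}
Every density satisfies $\nu_1\le5\nu_2$.
\end{lemma}

\begin{proof}
We follow \cite{He,FL}. Let $X:\R^3\to\mathbb S^3\subset\R^4$ be the inverse stereographic projection, so that $|\nabla X|^2=12(1+|x|^2)^{-2}$. By Hersch's lemma, a conformal map of $\mathbb S^3$ moves the center of mass of any given nonzero finite measure without atoms to the origin. Up to an orthogonal map of $\R^4$, such a map is a similarity in stereographic coordinates. Since $\nu_1/\nu_2$ is invariant under similarities, we may assume $\int\rho u^2X=0$.

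Apply \eqref{eq:trial} to $uX_1,\dots,uX_4$, add, and use the equation for $u$. This gives
\[
 (\nu_2^{-1}-\nu_1^{-1})\int\rho u^2\le12\int\frac{u^2}{(1+|x|^2)^2}\le4\int|\nabla u|^2=4\nu_1^{-1}\int\rho u^2 .
\]
The second inequality holds because $(1+|x|^2)^{-1/2}$ is a positive solution of $-\Delta\phi=3(1+|x|^2)^{-2}\phi$.
\end{proof}

For $\rho=(1+|x|^2)^{-2}$, stereographic projection gives the values $\nu^{-1}=(2k+1)(2k+3)$, $k\ge0$. This is the example with ratio $5$ mentioned in the introduction.

\subsection{Radial Profiles and Elementary Estimates}

Put $\lambda=\pi^2/4$, so that $2.46<\lambda<2.5$. Write $r=|x|$, $\theta=\pi r/2$, $\xi=\theta\cot\theta$, and let $\chi$ be the indicator of $\{r<1\}$. We define three $C^1$ radial functions $U,f,A$, and two functions $g,V$ derived from them:
\[
\renewcommand{\arraystretch}{2}
\begin{array}{c|c|c}
 &r<1&r>1\\ \hline
 U&\dfrac{\sin\theta}{r}&r^{-1}\\
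 f&\dfrac{\sin2\theta-2\theta\cos2\theta}{\pi r^2}&r^{-2}\\
 A&\dfrac53-\dfrac23r^3&r^{-2}\\
 g:=\dfrac f{U^2}&\dfrac{\sin2\theta-2\theta\cos2\theta}{\pi\sin^2\theta}&1\\
 V:=\dfrac{(r^2U^2A')'}{3r^2U^4}&-\dfrac{4r(1+\xi)}{3U^2}&2r^{-2}
\end{array}
\]
The functions $U$ and $\psi_k=f(r)x_k/r$ are the first eigenfunctions of the unit ball:
\begin{equation}\label{eq:Uf}
 -\Delta U=\lambda\chi U,\qquad-\Delta\psi_k=4\lambda\chi\psi_k,\qquad\int_0^1f^2r^2\,dr=\frac12 .
\end{equation}
For the integral, note that $rf=y^{-1}\sin y-\cos y$ with $y=\pi r$, and that the square of this function has the primitive $y/2+(\sin2y)/4-y^{-1}\sin^2y$. The function $A$ is a majorant of $(f/U)^2$, chosen so that $V$ is monotone in the ball. Both $U$ and $A$ are decreasing.

\begin{lemma}\label{lem:elem}
The following statements hold for $0<r<1$.
\begin{enumerate}[(a)]
\item $g$ increases from $0$ to $1$, and $V$ decreases from $0$ to $-4/3$.
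\item $g^2\le A/U^2$ and $g^2\le\frac9{10}|V|$.
\item $A-1+|A'|U/|U'|\le4$.
\item Let $0\le\eta\le1$ and
\begin{equation}\label{eq:const}
 \gamma=\tfrac83+\eta,\qquad\beta=\tfrac43+3\eta,\qquad L=\tfrac72\gamma+\tfrac98\beta=\tfrac{65}6+\tfrac{55}8\eta .
\end{equation}
Then $L\ge4\gamma$, $L\ge4\beta$, and
\[
 \gamma(b^4-1)+\beta(A-1)bU\le L(bU-1)\qquad\text{for }1\le b\le U .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $1-\xi$ and $U^{-2}=\lambda^{-1}(\theta/\sin\theta)^2$ are power series in $r^2$ with nonnegative coefficients, and both equal $1$ at $r=1$. Their first terms therefore give
\begin{equation}\label{eq:series}
 \frac{\theta^2}3\le1-\xi\le r^2,\qquad
 \frac1\lambda+\frac{r^2}3\le\frac1{U^2}\le\frac1\lambda+\Bigl(1-\frac1\lambda\Bigr)r^2 .
\end{equation}

\noindent\textit{(a)} We have $g'(r)=\cos\theta\,(2\theta-\sin2\theta)/\sin^3\theta>0$. The function $-V$ is a positive constant multiple of $\theta^3(1+\xi)/\sin^2\theta$. By \eqref{eq:series}, the derivative of the latter in $\theta$ is
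\[
 \frac{\theta^2}{\sin^2\theta}\,(3+2\xi-3\xi^2-\theta^2)\ge\frac{\theta^2}{\sin^2\theta}\,(5\xi-3\xi^2)>0 .
\]

\noindent\textit{(b)} We first show that
\begin{equation}\label{eq:G}
 G:=gU=\frac{\cos\theta}\theta+2\sin\theta-\frac1{\sin\theta}\le r(3-2r).
\end{equation}
If $r\le3/5$, then $\theta<1$. The Taylor bounds for $\cos$ and $\sin$, together with $1/\sin\theta\ge1/\theta+\theta/6$, give
\[
 G\le\tfrac43\theta-\tfrac7{24}\theta^3+\tfrac1{60}\theta^5\le\tfrac43\theta-\tfrac14\theta^3\le r(2.1-0.96r^2).
\]
This proves \eqref{eq:G} in that range, since $0.9-2r+0.96r^2$ decreases on $[0,3/5]$ and equals $0.0456$ at $3/5$. If $r\ge3/5$, put $t=1-r$ and $\tau=\pi t/2$. Using $\sec\tau\ge1+\tau^2/2+5\tau^4/24$, we get
\[
 G=\frac{\sin\tau}\theta+2\cos\tau-\sec\tau\le\frac tr+1-\frac32\tau^2
 \le1+t+\Bigl(\frac53-\frac32\lambda\Bigr)t^2\le1+t-2t^2=r(3-2r).
\]
Thus \eqref{eq:G} holds on $(0,1)$. With $t=1-r$, it implies
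\[
 G^2\le1+2t-3t^2-4t^3+4t^4\le1+2t-2t^2+\tfrac23t^3=A .
\]
With $s=r-2/3\le1/3$, we also have
\[
 6(2-r^2)-5r(3-2r)^2=\tfrac2{27}+\tfrac13s+(14-20s)s^2\ge\tfrac2{27}+\tfrac13s+7s^2>0 .
\]
Hence $G^2\le\frac65r(2-r^2)\le\frac65r(1+\xi)=\frac9{10}|V|U^2$.

\medskip\noindent\textit{(c)} We have $A-1\le2/3$, $|A'|=2r^2$, and $|U'|/U=(1-\xi)/r\ge\lambda r/3\ge2r/3$.

\medskip\noindent\textit{(d)} The inequalities $L\ge4\gamma$, $L\ge4\beta$ and $\frac98\beta\le2\gamma$ are affine in $\eta$ and hold at $\eta=0$ and $\eta=1$. Put $y=r^2/(1+r)\le1/2$, so that $A-1=\frac23(1-r^2)(1+y)$. We have $\lambda^2\ge6$, $\lambda r^2/3\le r$, and $\frac98(1-1/\lambda)\ge\frac23$. Thus \eqref{eq:series} yields
\begin{equation}\label{eq:y}
 U^2\le\lambda-\frac{\lambda^2r^2/3}{1+\lambda r^2/3}\le\frac52-2y,\qquad
 (A-1)U^2\le\frac98(1+y)(U^2-1).
\end{equation}
By convexity in $b$, it is enough to check the two endpoints. At $b=U$ the left side is at most
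\[
 \bigl[\gamma(\tfrac72-2y)+\tfrac98\beta(1+y)\bigr](U^2-1)\le L(U^2-1).
\]
At $b=1$ we use \eqref{eq:y} to obtain $(A-1)U\le\frac{27}{16}(1+U^{-1})(U-1)\le4(U-1)$, and then $L\ge4\beta$.
\end{proof}

\section{The Isoperimetric Inequality for the Gap}\label{sec:iso}

\subsection{Excess Ratio and Excess Mass}

We compare a density with the ball that has the same first eigenvalue. The following proposition bounds from below the additional mass needed to raise $\nu_1/\nu_2$ above $4$.

\begin{proposition}\label{prop:key}
Let $\rho$ be a density that is positive in some ball and zero outside it. Suppose that
\[
 \nu_1(\rho)=\frac1\lambda,\qquad\nu_2(\rho)=\frac1{(4+\eta)\lambda},\qquad m:=\frac1{4\pi}\int_{\R^3}(\rho-\chi)\le1,
\]
where $0<\eta\le1$. Then
\[
 \frac{\eta}{4+\eta}\le\frac{57}{10}\,m .
\]
\end{proposition}

\begin{proof}
We use the constants \eqref{eq:const}. The ground state is the Newtonian potential of the compactly supported function $\lambda\rho u$. Hence $u=O(|x|^{-1})$ and $\nabla u=O(|x|^{-2})$, with constants depending on $u$, and no boundary terms at infinity arise below.

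\medskip\noindent\textit{Step 1: Trial functions quadratic in the ground state.}
Let $\mathcal G$ be the primitive of $g$ that vanishes at $0$. The $C^1$ function $c\mapsto\int\rho u^3\mathcal G(|x-c|)\,dx$ tends to infinity with $|c|$. We place the origin at one of its minimum points. Then the functions
\[
 \phi_k=u^2g(r)\frac{x_k}r=W^2\psi_k,\qquad W:=\frac uU,\qquad k=1,2,3,
\]
satisfy $\int\rho u\phi_k=0$. Integration by parts with \eqref{eq:Uf} gives
\[
 \int|\nabla\phi_k|^2=4\lambda\int\chi\phi_k^2+\int\psi_k^2|\nabla(W^2)|^2 .
\]
We have $f^2\le AU^2$ everywhere, by Lemma~\ref{lem:elem}(b) for $r<1$ and with equality for $r>1$. Summing \eqref{eq:trial} over $k$, we obtain
\begin{equation}\label{eq:s1}
 (4+\eta)\lambda\int\rho g^2u^4\le4\lambda\int\chi g^2u^4+4\int AU^2W^2|\nabla W|^2 .
\end{equation}
The quotient $W$ solves $-\Div(U^2\nabla W)=\lambda(\rho-\chi)U^2W$. Multiply this equation by $\frac43AW^3$ and integrate by parts twice. Since $\Div(U^2\nabla A)=3VU^4$, the result is
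\[
 4\int AU^2W^2|\nabla W|^2=\frac43\lambda\int(\rho-\chi)\frac A{U^2}u^4+\int Vu^4 .
\]
Substitution into \eqref{eq:s1} gives
\[
 \eta\lambda\int\chi g^2u^4\le\int Vu^4+\lambda\int(\chi-\rho)\Bigl[(4+\eta)g^2-\frac{4A}{3U^2}\Bigr]u^4 .
\]
For $r>1$ the bracket equals $\gamma$. For $r<1$ it is at most $\gamma g^2\le\gamma$, and $\chi-\rho\ge0$ there. Consequently
\begin{equation}\label{eq:s2}
 \gamma\lambda\int\rho u^4\le\int\bigl[V+\lambda(\gamma-\eta g^2)\chi\bigr]u^4 .
\end{equation}
The weight on the right is positive and radially decreasing. Indeed, by Lemma~\ref{lem:elem}(a) it decreases on $(0,1)$ to $\frac83\lambda-\frac43>2$, and it equals $2/r^2$ for $r>1$.

\medskip\noindent\textit{Step 2: Rearrangement.}
All level sets of $u$ have measure zero. In the ball where $\rho>0$, this is because $\Delta u<0$ almost everywhere. Outside that ball, $u$ is analytic and not constant. We may therefore define a continuous, strictly decreasing function $v$ and a compactly supported function $\sigma:(0,\infty)\to[0,1]$ by
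\[
 |\{u>v(r)\}|=\frac43\pi r^3,\qquad\int_{\{u>v(r)\}}\rho=4\pi\int_0^r\sigma(s)s^2\,ds .
\]
The function $\sigma$ exists because the increments of the left side of the second formula lie between zero and those of the volume. For $F\ge0$ we have $\int\rho F(u)=4\pi\int_0^\infty\sigma F(v)r^2dr$. In particular $m=\int_0^\infty(\sigma-\chi)r^2dr$.

We multiply $u$ by a constant so that $v(1)=1$. All remaining integrals are with respect to $dr$. The Hardy--Littlewood inequality \cite[Theorem 3.4]{LL}, applied to the right side of \eqref{eq:s2}, gives
\begin{equation}\label{eq:s3}
 \eta\lambda\int_0^1g^2v^4r^2\le\int_0^\infty Vv^4r^2+\gamma\lambda\int_0^\infty(\chi-\sigma)v^4r^2 .
\end{equation}

Put $q(r)=\lambda\int_0^r\sigma vs^2ds$, so that $4\pi q(r)$ is the integral of $-\Delta u$ over $\{u>v(r)\}$. Let $r(t)$ be the inverse function of $v$. The coarea formula and the isoperimetric inequality give Talenti's inequality \cite{Ta},
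\[
 1\le-r'(t)\,q(r(t))\,r(t)^{-2}\qquad\text{for almost every }t .
\]
After integration, $v(r_1)-v(r_2)\le\int_{r_1}^{r_2}qr^{-2}$ for $r_1<r_2$. Thus $v$ is Lipschitz, and the two defects
\[
 \delta:=q+r^2v',\qquad e:=\lambda|\chi-\sigma|r^2
\]
are nonnegative almost everywhere.

\medskip\noindent\textit{Step 3: An identity for the excess mass.}
Let $\Phi=-qU-r^2U'v$. This function vanishes at $0$ and at infinity. From $(r^2U')'=-\lambda\chi r^2U$ we find
\begin{equation}\label{eq:Phi}
 \Phi'=\lambda(\chi-\sigma)vUr^2+|U'|\delta,\qquad r^2U^2w'=\Phi+U\delta,\qquad\text{where }w:=v/U .
\end{equation}
On $(0,1)$ it follows that $\Phi\ge0$ and $w'\ge0$. As $w(1)=1$, we obtain the comparison of Chiti type
\begin{equation}\label{eq:chiti}
 1\le v\le U\quad\text{on }(0,1),\qquad v\le1,\ \ U\le1\quad\text{on }(1,\infty).
\end{equation}
Thus $\chi-\sigma$, $v-1$ and $vU-1$ are all nonnegative on $(0,1)$ and nonpositive on $(1,\infty)$. The relation $\int_0^\infty\Phi'=0$ becomes
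\begin{equation}\label{eq:budget}
 \int_0^\infty\bigl(|vU-1|\,e+|U'|\,\delta\bigr)=\lambda m .
\end{equation}
The same signs, together with $\lambda\int_0^1Ur^2=1$, give
\[
 q(\infty)=\lambda\int_0^1vr^2+\lambda\int_0^\infty(\sigma-\chi)vr^2\le1+\lambda m\le4 .
\]
Since $v(r)\le q(\infty)/r$, we have $w\le4$ on $(1,\infty)$.

\medskip\noindent\textit{Step 4: Estimate by the defects.}
The definition of $V$ shows that $\int_0^\infty VU^4r^2=0$. Hence $\int_0^\infty Vv^4r^2=J_0+J_1$, where
\[
 J_0=\int_0^1|V|(U^4-v^4)r^2\ge0,\qquad J_1=\int_1^\infty V(v^4-U^4)r^2 .
\]
By \eqref{eq:Uf} and Lemma~\ref{lem:elem}(b), $\int_0^1g^2v^4r^2\ge\frac12-\frac9{10}J_0$. Also $1+\frac9{10}\eta\lambda\le\frac34\beta$, and
\[
 \lambda\int_0^\infty(\chi-\sigma)v^4r^2=\int_0^\infty|v^4-1|\,e-\lambda m .
\]
Therefore \eqref{eq:s3} implies
\begin{equation}\label{eq:s4}
 \frac{\eta\lambda}2+\gamma\lambda m\le
 \Bigl[\frac34\beta J_0+\gamma\int_0^1(v^4-1)e\Bigr]+\Bigl[J_1+\gamma\int_1^\infty(1-v^4)e\Bigr].
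\end{equation}
Both $J_0$ and $J_1$ have the integrand $\frac13(r^2U^2A')'(w^4-1)$. Integrating by parts, with $w(1)=1$ and \eqref{eq:Phi}, we may replace it by $\frac43|A'|w^3(\Phi+U\delta)$.

On $(0,1)$ we have $w\le1$, $\Phi\ge0$, and $\int_0^1|A'|\Phi=\int_0^1(A-1)\Phi'$. Hence
\[
 \frac34J_0\le\int_0^1(A-1)vU\,e+\int_0^1\bigl((A-1)|U'|+|A'|U\bigr)\delta .
\]
By \eqref{eq:chiti} and Lemma~\ref{lem:elem}(c),(d), the first bracket in \eqref{eq:s4} is at most
\[
 L\int_0^1\bigl((vU-1)e+|U'|\delta\bigr).
\]

On $(1,\infty)$ we have $J_1=\frac83\int_1^\infty v^3(\Phi+U\delta)$. By \eqref{eq:Phi}, $\Phi(r)\le\int_r^\infty vUe$. Since $v\le1$ and $(r-1)U=1-U$, Fubini's theorem gives
\[
 \int_1^\infty v^3\Phi\le\int_1^\infty v(1-U)\,e .
\]
Moreover $v^3U\le vU=w|U'|\le4|U'|$, and
\[
 \tfrac83v(1-U)+\gamma(1-v^4)\le4\gamma\bigl[v(1-U)+1-v\bigr]=4\gamma(1-vU).
\]
As $\frac{32}3\le4\gamma\le L$, the second bracket in \eqref{eq:s4} is at most
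\[
 L\int_1^\infty\bigl((1-vU)e+|U'|\delta\bigr).
\]
By \eqref{eq:budget}, the right side of \eqref{eq:s4} is thus at most $L\lambda m$. In particular $m\ge0$, and since $\eta\le1$,
\[
 \eta\le2(L-\gamma)m=\Bigl(\frac{49}3+\frac{47}4\eta\Bigr)m\le\frac{57}{10}(4+\eta)\,m .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}

\noindent\textit{Step 1: The inequality.}
The second inequality in \eqref{eq:ball} is Lemma~\ref{lem:FK}. For the first, note that $\max\{\rho,n^{-4}\}\one_{B_n}\to\rho$ in $L^1\cap L^{3/2}$. We may thus assume that $\rho$ is positive in a ball and zero outside it. After a dilation, $\nu_1=1/\lambda$. Write $\nu_1/\nu_2=4+\eta$. Then $R\ge1$ by Lemma~\ref{lem:FK}, and $\eta\le1$ by Lemma~\ref{lem:five}. Since
\[
 \lambda(\nu_1-\nu_2)=\frac34+\frac14\,\frac\eta{4+\eta},
\]
the inequality to be proved reads
\begin{equation}\label{eq:goal}
 \frac\eta{4+\eta}\le2.97\,(R^2-1).
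\end{equation}
This is clear if $\eta\le0$. It also holds if $R^2\ge1.07$, because the left side is at most $1/5$. In the remaining case $R\le1.04$, and
\[
 m=\int_1^Rr^2\,dr\le\tfrac12R(R^2-1)<1 .
\]
Proposition~\ref{prop:key} bounds the left side of \eqref{eq:goal} by $2.85R(R^2-1)\le2.964(R^2-1)$. This proves \eqref{eq:ball}. The equality case follows from \eqref{eq:ball}, Lemma~\ref{lem:FK} and \eqref{eq:ballvalues}.

\medskip\noindent\textit{Step 2: Maximizing sequences.}
By \eqref{eq:ball}, $\nu_1(\rho_n)\to4R^2/\pi^2$. The ground states $u_n$ with $\|\nabla u_n\|_2=1$ are bounded in $W^{2,6}$, and $\max u_n^2\ge\nu_1(\rho_n)/|B_R|$. Translate a maximum point of $u_n$ to the origin. Along a subsequence, $u_n\to u$ locally uniformly and weakly in $\dot H^1$, and $\rho_n\to\rho$ weakly-$*$ in $L^\infty$. The limits satisfy
\[
 u(0)>0,\qquad-\Delta u=\frac{\pi^2}{4R^2}\rho u,\qquad0\le\rho\le1,\qquad\int\rho\le|B_R| .
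\]
Hence $\rho\ne0$ and $\nu_1(\rho)\ge4R^2/\pi^2$. By Lemma~\ref{lem:FK}, $\rho=\one_{B'}$ for a ball $B'$ of radius $R$. Finally,
\[
 \|\rho_n-\one_{B'}\|_{L^1}=2\int_{B'}(1-\rho_n)\longrightarrow0 .
\]
The argument applies to every subsequence, which completes the proof.\qed

\section{From Bubble Centers to Sets of Given Volume}\label{sec:cells}

We use the following form of Hales's theorem \cite{Ha}: \emph{a periodic subset of $\R^3$ with mutual distances at least one has at most $\sqrt2$ points per unit volume.} The face-centered cubic lattice $\mathcal L$ with minimal distance one attains this value. Its Voronoi cells have volume $1/\sqrt2$ and circumradius $1/\sqrt2$.

The first lemma turns the density bound into a local statement. It combines the replacement argument familiar from completely saturated packings \cite{FKK} with a matching argument of the kind used in \cite{La}.

\begin{lemma}\label{lem:cells}
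If $Z$ is separated, there are disjoint measurable sets $E_i\subset B(z_i,1)$ with $|E_i|=1/\sqrt2$.
\end{lemma}

\begin{proof}
Let $Y\subset Z$, and let $O$ be the union of the open unit balls centered in $Y$. For $b\in\R^3$, let $n(b)$ be the number of points of $\mathcal L+b$ in $O$. Take an integer $k$ so large that the translates of $O$ by $k\mathcal L$ are disjoint. Remove from $\mathcal L+b$ its points in $O+k\mathcal L$, and insert $Y+k\mathcal L$. The resulting periodic set has mutual distances at least one. It has $k^3-n(b)+\#Y$ points per period cell of volume $k^3/\sqrt2$. Hales's theorem gives $\#Y\le n(b)$. Averaging in $b$ over a cell of $\mathcal L$, we obtain
\[
 \Bigl|\bigcup_{z\in Y}B(z,1)\Bigr|\ge\frac{\#Y}{\sqrt2}\qquad\text{for all }Y\subset Z .
\]
This is Hall's condition. Apply the max-flow min-cut theorem to the bipartite graph that joins each $z_i$ to the parts of $B(z_i,1)$ in the finite partition generated by the balls. It allocates to each $z_i$ a total volume $1/\sqrt2$ from these parts, without exceeding the volume of any part. Dividing each part accordingly gives the sets $E_i$.
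\end{proof}

\begin{lemma}\label{lem:compare}
Let $Z$ be a separated cluster of $M$ points, let $E_i$ be any sets as in Lemma~\ref{lem:cells}, and put $E=\bigcup_iE_i$. Then $\one_E$ has volume radius $R_M$, and
\[
 \bigl|\mu_j(Z)-4\sqrt2\,\pi\,\nu_j(\one_E)\bigr|\le24\sqrt2\,\pi R_M+1,\qquad j=1,2 .
\]
\end{lemma}

\begin{proof}
On $L^2(E)$, let $T=4\sqrt2\,\pi\mathcal N_{\one_E}$, which has kernel $\sqrt2/|x-y|$. Let $T_0$ have kernel $\sqrt2\,\cM(Z)_{ij}$ on $E_i\times E_j$. In the orthonormal system $2^{1/4}\one_{E_i}$ the matrix of $T_0$ is $\cM(Z)$, and $T_0$ vanishes on the orthogonal complement. Its two largest eigenvalues are thus $\mu_1$ and $\max\{\mu_2,0\}$. Interlacing with a $2\times2$ principal submatrix shows that $\mu_2\ge-1$.

Let $x\in E_i$ and $y\in E_j$. If $i\ne j$, then $|x-y|$ differs from $|z_i-z_j|$ by at most $2$, and $|x-y|\le3|z_i-z_j|$. If $i=j$, then $|x-y|\le2$. In both cases
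\[
 \Bigl|\frac1{|x-y|}-\cM(Z)_{ij}\Bigr|\le\frac6{|x-y|^2}.
\]
Since $\int_E|x-y|^{-2}dy\le\int_{B_{R_M}}|y|^{-2}dy=4\pi R_M$, Schur's test gives $\|T-T_0\|\le24\sqrt2\,\pi R_M$. The max--min principle concludes the proof.
\end{proof}

\section{A Lower Bound without a Minimal Spacing}\label{sec:lower}

Classical gap estimates for positive matrices, such as Hopf's \cite{Ho}, involve both the smallest and the largest entry. The next estimate uses the vanishing of the diagonal and needs no upper bound on the entries. It also applies to the symmetrized matrix $\sqrt{\mathcal C_i\mathcal C_j}/|z_i-z_j|$ of a cluster with unequal weights.

\begin{proposition}\label{prop:lower}
Let $S$ be a real symmetric $M\times M$ matrix, $M\ge2$, with zero diagonal and positive off-diagonal entries. Its two largest eigenvalues satisfy
\[
 \mu_1-\mu_2\ge\min\{M,4\}\,\min_{i\ne j}S_{ij}.
\]
\end{proposition}

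\begin{proof}
We may assume $\min_{i\ne j}S_{ij}=1$.

\medskip\noindent\textit{Step 1: The nodal partition.}
An eigenvector $x$ for $\mu_2$ is orthogonal to the Perron vector, so it has entries of both signs. Let $I=\{i:x_i>0\}$, and let $J$ be its complement. Let $a_I,a_J$ be the largest eigenvalues of the blocks $S_{II},S_{JJ}$, with positive unit eigenvectors $b_I,b_J$. Put $k_I=\|b_I\|_1/\|b_I\|_\infty$, and define $k_J$ in the same way.

Since $\|b_I\|_1\|b_I\|_\infty\ge1$, we have $\|b_I\|_1^2\ge k_I$, and likewise for $J$. Thus $(b_I^\top S_{IJ}b_J)^2\ge k_Ik_J$. Compressing $S$ to the span of $b_I$ and $b_J$ shows that $\mu_1$ is at least the larger root of
\begin{equation}\label{eq:quad}
 (a_I-\mu)(a_J-\mu)=k_Ik_J .
\end{equation}
The eigenvalue equation gives $(a_I-\mu_2)\,b_I^\top x_I=b_I^\top S_{IJ}|x_J|\ge\|b_I\|_1\|x_J\|_1$, and a similar relation on $J$. Hence
\[
 a_I-\mu_2\ge k_I\frac{\|x_J\|_1}{\|x_I\|_1},\qquad a_J-\mu_2\ge k_J\frac{\|x_I\|_1}{\|x_J\|_1}.
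\]
It follows that $\mu_2$ is at most the smaller root of \eqref{eq:quad}. Therefore
\begin{equation}\label{eq:disc}
 (\mu_1-\mu_2)^2\ge(a_I-a_J)^2+4k_Ik_J .
\end{equation}

\noindent\textit{Step 2: The zero diagonal.}
Suppose $\#I\ge2$. Each entry of $S_{II}$ is at most $a_I$. The eigenvalue equation then shows that the largest entry of $b_I$ is at most the sum of the others, that is, $k_I\ge2$. If both $I$ and $J$ have at least two elements, \eqref{eq:disc} gives $\mu_1-\mu_2\ge4$.

Otherwise, by the symmetry of \eqref{eq:disc}, we may take $\#J=1$. Then $a_J=0$, $k_J=1$, $a_I\ge M-2$, and
\[
 (\mu_1-\mu_2)^2\ge a_I^2+4k_I .
\]
The right side is at least $4$ for $M=2$, at least $9$ for $M=3$, and at least $17$ for $M\ge5$.

For $M=4$, take $I=\{1,2,3\}$ and rescale $b_I$ to $(1,t_2,t_3)$ with $t_2,t_3\le1$. Put $t=t_2+t_3$. The sum of the last two rows of the eigenvalue equation, and its first row, give
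\[
 a_It\ge S_{12}+S_{13}+t,\qquad S_{12}+S_{13}-a_I=S_{12}(1-t_2)+S_{13}(1-t_3)\ge2-t .
\]
Thus $k_I=1+t\ge2+2/a_I$. As $a_I\ge2$, we obtain $a_I^2+4k_I\ge a_I^2+8+8/a_I\ge16$.
\end{proof}

\section{Resonance Asymptotics and Proof of the Main Result}\label{sec:final}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textit{Step 1: The largest gap.}
For a separated cluster, Lemmas~\ref{lem:cells} and~\ref{lem:compare} and Theorem~\ref{thm:ball} give
\[
 \Delta\mu(Z)\le4\sqrt2\,\pi\,\frac{3R_M^2}{\pi^2}+CM^{1/3}=c_*M^{2/3}+CM^{1/3}.
\]
For the converse, let $Z$ consist of $M$ points of $\mathcal L$ nearest to the origin, and let $E_i$ be their open Voronoi cells. With $t=\max_i|z_i|$, we have $B_{t-1}\subset E\subset B_{t+1}$ up to null sets, where a ball of nonpositive radius is empty. Hence $|t-R_M|\le1$. Monotonicity and \eqref{eq:ballvalues} yield $\nu_j(\one_E)=\nu_j(\one_{B_{R_M}})+O(R_M)$ for $j=1,2$. By Lemma~\ref{lem:compare}, $\Delta\mu(Z)=c_*M^{2/3}+O(M^{1/3})$. This proves (i).

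\medskip\noindent\textit{Step 2: The shape of optimal clusters.}
For a sequence as in (ii), take $E$ from Lemma~\ref{lem:cells}. The sets $R_M^{-1}E$ have volume radius one, and their Newtonian gaps tend to $3/\pi^2$ by Lemma~\ref{lem:compare}. By Theorem~\ref{thm:ball}, after a translation, $|E\setminus B_{R_M}|=o(M)$. If $|z_i|\ge R_M+1$, the cell $E_i$ lies outside $B_{R_M}$, so there are $o(M)$ such points. The shell $R_M\le|x|<R_M+1$ contains $O(M^{2/3})$ points of a separated set. This proves (ii).

\medskip\noindent\textit{Step 3: The smallest gap.}
The lower bound in (iii) is Proposition~\ref{prop:lower}. For $M\le4$ it is attained by the equidistant cluster. For $M\ge5$, place four points on a line at $0,t,1-t,1$, and the others at fixed distinct positions in $(0,1)$. Then $\cM(Z)=t^{-1}S_0+K_t$, where $S_0$ has entries $1$ for the two close pairs and $0$ elsewhere, and $K_t\to K_0$ as $t\to0$. The largest eigenvalue of $S_0$ is $1$. Its eigenspace is spanned by the normalized indicators of the two pairs, and the compression of $K_0$ to this space is
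\[
 \begin{pmatrix}0&2\\2&0\end{pmatrix}.
\]
First-order perturbation theory gives $\mu_{1,2}=t^{-1}\pm2+o(1)$. Thus $\Delta\mu\to4$, while the diameter is one.\qed

\subsection{Proof of Corollary~\ref{cor:poles}}

Put $s=i\widehat\omega+h\zeta$ in \eqref{eq:pencil}, with $\zeta$ in a compact set. The entries joining different clusters are $O(\eps)=o(h)$. Replacing the exponentials by $1$ inside a cluster also causes an error $O(\eps)$. By Assumption~\ref{ass}, locally uniformly in $\zeta$,
\[
 h^{-1}P(i\widehat\omega+h\zeta,\eps)\longrightarrow
 \bigoplus_{\alpha=1}^N\Bigl[\frac{2i\zeta}{\widehat\omega}I+\frac{\widehat\omega^2\mathcal C}{4\pi}\bigl(\mu_1(Z_\alpha)I-\cM(Z_\alpha)\bigr)\Bigr].
\]
The determinant of the limit has the zeros
\[
 \zeta=\frac{i\widehat\omega^3\mathcal C}{8\pi}\bigl(\mu_1(Z_\alpha)-\mu_j(Z_\alpha)\bigr),\qquad1\le\alpha\le N,\quad1\le j\le M .
\]
Exactly $N$ of them vanish. Hurwitz's theorem gives the number of principal zeros and their distance from the others. The bounds for $\Gamma$ and their optimality follow from Theorem~\ref{thm:main} and $\Delta\mu(tZ)=t^{-1}\Delta\mu(Z)$, on taking all the clusters $Z_\alpha$ equal for the optimality.\qed

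\subsection{Proof of Corollary~\ref{cor:cap}}

Let $S=(4\pi a)^{-1}(I+a\cM(Z))$ and $\varphi=(2a)^3$. We show that
\begin{equation}\label{eq:HS}
 S^{-1}\le\mathsf C\le\frac{1+2\varphi}{1-\varphi}\,S^{-1}
\end{equation}
as quadratic forms. The upper bound is the coated-sphere construction of Hashin and Shtrikman \cite{HS}.

For $q\in\R^M$, let $\phi_q$ be the potential of the charges $q_i$ spread uniformly over the spheres $\partial B(z_i,a)$. By Newton's theorem its mean on the $i$th sphere is $b_i$, where $b=Sq$. Its energy is $q^\top Sq$, so $S$ is positive definite and this energy equals $b^\top S^{-1}b$. Every $\phi$ admissible in \eqref{eq:cap} satisfies $\int\nabla\phi\cdot\nabla\phi_q=q^\top b=\int|\nabla\phi_q|^2$. The Cauchy--Schwarz inequality gives the first bound in \eqref{eq:HS}.

In each of the disjoint balls $B(z_i,1/2)$, write $\phi_q$ as a radial function, equal to $b_i$ on $B(z_i,a)$, plus solid harmonics $H_l$ of degrees $l\ge1$. With $r=|x-z_i|$, replace $H_l$ by
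\[
 H_l\,\frac{\bigl(1-(a/r)^{2l+1}\bigr)_+}{1-(2a)^{2l+1}} .
\]
The trace at $r=1/2$ is unchanged, and the new function is admissible in \eqref{eq:cap}. The different degrees remain orthogonal. By Green's formula, the energy of degree $l$ in the ball is multiplied by
\[
 \frac{l+(l+1)(2a)^{2l+1}}{l\,\bigl(1-(2a)^{2l+1}\bigr)}\le\frac{1+2\varphi}{1-\varphi}.
\]
This proves \eqref{eq:HS}. The max--min principle now yields
\[
 0\le1+a\mu_j(Z)-\frac{\omega_0^2}{\Omega_j^2}\le3\varphi\,\bigl(1+a\mu_1(Z)\bigr),\qquad j=1,2 .
\]
By Lemmas~\ref{lem:FK} and~\ref{lem:compare}, $\mu_1(Z)\le CM^{2/3}$. Hence
\[
 \frac{\omega_0^2}{\Omega_1^2}-\frac{\omega_0^2}{\Omega_2^2}=a\,\Delta\mu(Z)+O\bigl(a^3+a^4M^{2/3}\bigr)
\]
uniformly over separated clusters. The conclusion follows from Theorem~\ref{thm:main}(i).\qed

\end{document}
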